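# Estimating the coefficients of outcome-relevant covariates: minimax rates and a trade-off between accuracy and computation

Claude

*Autonomous unpublished manuscript*

## Summary

Koch, Vock, and Wolfson (2018) bound the total error in the outcome and treatment coefficients of the $s$ covariates, out of $p$, that predict the outcome. Their bound has order $s\sqrt{\log p/n}$. We study the same loss for sub-Gaussian data with a well-conditioned design and coefficient vectors of bounded Euclidean norm. Both working models may be misspecified, and their inverse Hessians may be dense. Let $p\ge n$, and let $k$ bound the effective number of instruments, with $s\le k\lesssim n/\log p$. For each integer $1\le t\le s$ we construct an estimator with running time $np^{O(t)}$ and error of order at most

$$\frac{s}{\sqrt n}+\frac{k\log p}{n}\left\{\sqrt s+\frac{s^{3/4}}{(t\log p)^{1/4}}+\frac{w}{\sqrt t}\right\},$$

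where $w\le s$ counts the weak outcome coefficients. If also $k\le p^{1/2-\nu}$ for some $\nu>0$ and $s\lesssim\sqrt{n/\log p}$, the first two terms give the minimax rate. Under the same conditions the last two terms, truncated at the error of an uncorrected sparse fit, are matched by lower bounds for polynomial tests of degree $t\log p$.

**Keywords:** Causal inference; Instruments; Low-degree polynomials; Minimax rate; Model misspecification; Variable selection

## 1. Introduction

Doubly robust estimation of an average causal effect (ACE) starts from a working model for the outcome and another for the treatment. When many covariates are measured, interest centers on those that predict the outcome. Their treatment coefficients separate confounders from pure outcome predictors. Covariates that predict only treatment, which we call instruments, are a nuisance and may be numerous.

Koch et al. (2018) proposed GLiDeR, a group lasso that fits both models with penalty weights taken from the outcome model. Their Theorem 1 bounds the coefficient error, summed over the $s$ outcome-relevant covariates, by a quantity of order $s\sqrt{\log p/n}$. The targets are the true or least false coefficients. The statement displays no restriction on the instruments, but our lower bound shows that one is needed. For comparisons we read it with a bounded $\ell_1$ norm, as in the theory of Blazère, Loubes, and Gamboa (2014) on which it rests.

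Other work gives two bounds for this loss when there are $k\ge s$ instruments. Euclidean error bounds for the lasso (Negahban et al., 2012) give $\sqrt{sk\log p/n}$. Debiasing one coordinate at a time (Zhang and Zhang, 2014; van de Geer et al., 2014) gives $s/\sqrt n+sk\log p/n$. For correctly specified models, debiasing needs no sparsity of the inverse Hessian (Javanmard and Montanari, 2014), and its rate for one coordinate is optimal (Cai and Guo, 2017; Cai, Guo, and Ma, 2023). Bradic et al. (2019) treat approximate sparsity, and Voltarelli and Oliveira (2026) treat heavier tails. For least false coefficients under random design, Bühlmann and van de Geer (2015) and Liang and Tan (2025) rely on estimating the inverse Hessian. Corrections for prespecified groups are given by van de Geer (2014) and Mitra and Zhang (2016).

In this paper we propose STEER (Sequential Tuning of Estimating-Equation Residuals), which reduces the factor $s$ multiplying $k\log p/n$. Under the conditions in the Summary, it has three regimes.

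- With time $np^{O(s)}$ the factor is $\sqrt s$, which is minimax.
- In polynomial time the factor is $\sqrt s+s^{3/4}(\log p)^{-1/4}$, provided the outcome coefficients are large enough to be detected.
- In polynomial time, each undetectable outcome coefficient adds at most a constant to that factor.

Low-degree lower bounds match the last two regimes and the intermediate running times, including the logarithms. Letting the outcome model guide the treatment model, which is the idea behind GLiDeR, therefore leaves the minimax rate unchanged but improves the rate we can guarantee in polynomial time. To our knowledge, the exponent $3/4$ and this trade-off are new.

Section 2 describes the problem and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendices.

## 2. Preliminaries

### 2.1 Working models and loss

We observe $n$ independent copies of $(\mathbf V,A,Y)$, with covariates $\mathbf V\in\mathbb R^p$, binary treatment $A$ and outcome $Y$. Put $X^{\rm out}=(\mathbf V,1,A)$ and $X^{\rm trt}=(\mathbf V,1)$. The least false parameters $\alpha^*$ and $\gamma^*$ solve

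$$E[X^{\rm out}(Y-\alpha^{T}X^{\rm out})]=0,\qquad E[X^{\rm trt}\{A-\operatorname{expit}(\gamma^{T}X^{\rm trt})\}]=0 .$$

Neither model is assumed correct. Let $\beta_g^*=(\alpha_g^*,\gamma_g^*)$ and $S=\{g\le p:\alpha^*_g\ne0\}$. The loss in Theorem 1 of Koch et al. (2018) is

$$\mathcal L(\hat\beta)=\sum_{g\in S}\|\hat\beta_g-\beta_g^*\|_2 .$$

The set $S$ is unknown.

### 2.2 The class of distributions

Fix $B\ge1$ and integers $0\le w\le s\le k$ with $1\le s\le p$. Write

$$\ell=\log\max(p,n),\qquad \lambda=\sqrt{\ell/n},\qquad \varepsilon=\sqrt k\,\lambda .$$

The letters $C$ and $c$ denote large and small positive constants depending only on $B$. Let $\mathcal P(s,k,w)$ contain the distributions satisfying the following conditions.

**(C1)** For every unit vector $u$, $\|u^TX^{\rm out}\|_{\psi_2}\le B$ and $E(u^TX^{\rm out})^2\ge1/B$. Each of $\|Y\|_{\psi_2}$, $\|\alpha^*\|_2$ and $\|\gamma^*\|_2$ is at most $B$.

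**(C2)** $|S|\le s$ and $\sum_{g\le p,\ g\notin S}\min(1,|\gamma_g^*|/\lambda)\le k$.

**(C3)** Every $G\subset S$ with $\|\alpha_G^*\|_2\le C_0\sqrt s\,\lambda$ has at most $w$ elements.

Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm, and $C_0=C_0(B)$ is fixed after Lemma 1. Condition (C2) allows $k$ instruments of any size, or any number of instruments with total $\ell_1$ norm $k\lambda$. Condition (C3) always holds with $w=s$. It holds with $w=0$ when $\min_{g\in S}|\alpha_g^*|>C_0\sqrt s\,\lambda$.

## 3. STEER

### 3.1 Notation

Let $(X,Z,\mu,\theta^*)$ stand for either $(X^{\rm out},Y,\text{identity},\alpha^*)$ or $(X^{\rm trt},A,\operatorname{expit},\gamma^*)$, and let $d$ be the dimension of $X$. The score and Hessian are

$$\varphi(\theta)=X\{Z-\mu(X^T\theta)\},\qquad H(\theta)=E\{\mu'(X^T\theta)XX^T\}.$$

There are constants $\kappa>0$ and $K\ge2\kappa$, depending only on $B$, such that

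$$\kappa I\preceq H(\theta)\preceq KI\qquad\text{whenever }\|\theta\|_2\le B. \tag{1}$$

For the logistic lower bound, use (C1) and Cauchy–Schwarz to choose a constant $x_0$ with $E[(u^TX)^21\{|X^T\theta|>x_0\}]\le1/(2B)$ for all unit $u$. Then $u^TH(\theta)u\ge\mu'(x_0)/(2B)$. The other bounds are immediate.

For a set $G$ of coordinates, $I_G$ consists of the corresponding columns of the $d\times d$ identity. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product and $\|\cdot\|_*$ is the nuclear norm. If $W=\sum_j\sigma_ju_jv_j^T$ is a singular value decomposition with all $\sigma_j>0$, put $\operatorname{sgn}(W)=\sum_ju_jv_j^T$, with $\operatorname{sgn}(0)=0$.

We split the data into three folds of size $m=\lfloor n/3\rfloor$.

### 3.2 The pilot fit

The pilot uses soft thresholding on growing batches, in the spirit of Agarwal, Negahban, and Wainwright (2012). Let $q=1-\kappa/K$, and let $J$ be the largest integer with $(1-q)q^{J-1}m\ge2\ell$. Take disjoint batches of sizes $n_j=\lfloor(1-q)q^{J-j}m\rfloor$, $j=1,\dots,J$, from the first fold. Starting at $\theta_0=0$, set

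$$\theta_j=\Pi\big[\mathrm{ST}_{\lambda_j}\{\theta_{j-1}+K^{-1}\bar\varphi_j(\theta_{j-1})\}\big],\qquad\lambda_j=C\sqrt{\ell/n_j}.$$

Here $\bar\varphi_j$ is the average score in batch $j$, $\mathrm{ST}$ is coordinatewise soft thresholding, and $\Pi$ projects onto the Euclidean ball of radius $B$. The pilot $\tilde\theta$ is $\theta_J$ with all entries of magnitude at most $\lambda$ set to zero. From the outcome pilot, define $\hat S=\{g\le p:\tilde\alpha_g\ne0\}$.

### 3.3 Steering the correction matrix

Let $H=H(\tilde\theta)$. To correct the coordinates in a set $G$, we need a bounded matrix $U$ for which $I_G-HU$ is small in sparse directions. We build it in one pass through the second fold, without estimating $H^{-1}$.

Before observation $i$ is seen, a rule supplies *test matrices* $T_{ie}\in\mathbb R^{d\times|G|}$ with $\|T_{ie}\|_*\le1$, where $e$ ranges over a finite set. Let $\eta=c\sqrt t\,\lambda$, $M_{0e}=0$ and $R_0=0$. For $i=1,\dots,m$, compute

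$$\begin{aligned}
W_i&=\sum_e\sinh(\eta M_{i-1,e})\,T_{ie},& U_i&=\kappa^{-1}\operatorname{sgn}(W_i),\\
\xi_i&=I_G-\mu'(X_i^T\tilde\theta)X_iX_i^TU_i,&&\\
M_{ie}&=M_{i-1,e}+\langle T_{ie},\xi_i\rangle,& R_i&=R_{i-1}+\xi_i .
\end{aligned}\tag{2}$$

The output is $\bar U=m^{-1}\sum_iU_i$, which has operator norm at most $1/\kappa$.

Recursion (2) is an approachability strategy (Blackwell, 1956) with an exponential potential (Cesa-Bianchi and Lugosi, 2006). Deshpande et al. (2018) also build debiasing weights sequentially, for adaptively collected data.

### 3.4 Choosing the test matrices

For each set of $t$ coordinates, take a $1/4$-net of the unit vectors supported there. Let $\mathcal N$ be the union of these nets. Normalized grid points give $|\mathcal N|\le(Cd)^t$. Both rules below are indexed by $e=(a,b)\in\mathcal N^2$.

**Rule I.** Take $G=\{1,\dots,d\}$ and $T_{ie}=ba^T$.

**Rule II.** Take $G=\hat S$ and $r=|\hat S|$. For a large constant $C_2$, set $\varrho=C_2\sqrt{n(r+t\ell)}$ and

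$$T_{ie}=\frac{(ab^T+ba^T)R_{i-1}}{2\varrho_i},\qquad \varrho_i=\max\Big\{\varrho,\ \max_{b\in\mathcal N}\|R_{i-1}^Tb\|_2\Big\}.$$

Rule II produces the exponent $3/4$. The biases contributed by different instruments add up only when the corresponding rows of $R_m$ point in similar directions. Rule II controls the inner products of these rows, so it needs no search over directions in $\mathbb R^r$.

### 3.5 Implementation

Carry out the following steps for each working model.

**Step 1 – Fit the pilot.** Compute $\tilde\theta$ on the first fold. Both models use the set $\hat S$ from the outcome pilot.

**Step 2 – Build two correction matrices.** Run (2) on the second fold, once with each rule. Omit Rule II if $\hat S$ is empty.

**Step 3 – Correct.** Let $\bar\varphi$ be the average score on the third fold. For each rule, form

$$\hat\theta_G=\tilde\theta_G+\bar U^T\bar\varphi(\tilde\theta). \tag{3}$$

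Report the Rule II value for $g\in\hat S$ and the Rule I value otherwise.

Call the resulting estimator $\hat\beta^{(t)}$. Besides the data, it uses only $t$ and $B$. It takes $O(n)$ singular value decompositions and $np^{O(t)}$ other arithmetic operations.

## 4. Theoretical results

### 4.1 An oracle inequality

Define

$$\Psi_t=\sqrt s\,\min\Big\{\varepsilon,\ \varepsilon^2\Big(1+\frac{s}{t\ell}\Big)^{1/4}\Big\}+\sqrt w\,\min\Big\{\varepsilon,\ \varepsilon^2\Big(1+\frac wt\Big)^{1/2}\Big\}.$$

**Theorem 1.** *Suppose $1\le t\le s\le k\le cn/\ell$. For every $P\in\mathcal P(s,k,w)$ and $\delta\in(0,1)$, with probability at least $1-\delta-C/n$,*

$$\mathcal L(\hat\beta^{(t)})\le C\Big(\frac{s}{\sqrt{n\delta}}+\Psi_t\Big).$$

Taking the second argument of each minimum gives the bound in the Summary. For $t=s$ we have $\Psi_s\le C\sqrt s\,k\ell/n$, whatever the value of $w$.

### 4.2 Lower bounds

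**Theorem 2.** *Fix $\nu\in(0,1/2)$, let $B$ exceed an absolute constant, and allow $c,C$ to depend on $\nu$. Suppose that $p\ge n\ge C$ and $s\le k\le\min(cn/\ell,\ p^{1/2-\nu})$. Suppose also that either $w=s$ or $s\le c/\lambda$.*

*(a) Every estimator satisfies*

$$\sup_{P\in\mathcal P(s,k,w)}P\Big\{\mathcal L(\hat\beta)>c\Big(\frac s{\sqrt n}+\frac{\sqrt s\,k\log p}{n}\Big)\Big\}\ge\frac1{10}.$$

*(b) For each $1\le t\le s$ there are two laws $\mathbb Q$ and $\mathbb P$ for $(\mathbf V_i,A_i)_{i\le n}$ with the following properties.*

- *Any estimator with $\sup_{P\in\mathcal P(s,k,w)}P\{\mathcal L(\hat\beta)>c\Psi_t\}\le1/10$ yields a test of $\mathbb Q$ against $\mathbb P$ with both error probabilities at most $1/5$. The test uses one call to the estimator and $O(np)$ further operations.*
- *Every polynomial $f$ of degree at most $t\log p$ in the data satisfies*
$$|E_{\mathbb P}f-E_{\mathbb Q}f|\le Cp^{-\nu/2}\operatorname{sd}_{\mathbb Q}(f).$$

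Part (a) and Theorem 1 with $t=s$ identify the minimax rate. The lower bounds use Gaussian covariates and correctly specified models, so misspecification costs nothing in rate.

Part (b) shows that improving on $\Psi_t$ requires solving a testing problem on which all polynomials of degree $t\log p$ fail. Such polynomials are a standard proxy for algorithms with running time $p^{O(t)}$ (Kunisky, Wein, and Bandeira, 2019). Ding et al. (2024) study a related trade-off for sparse principal components. The proxy is a heuristic, so part (b) is not an unconditional lower bound on running time.

### 4.3 Comparison with earlier bounds

The following corollary is the direct counterpart of the GLiDeR bound $s\lambda$.

**Corollary 1.** *Suppose (C1) and (C3) hold, $|S|\le s\le1/\lambda$, $\sum_{g\le p}|\gamma_g^*|\le B$ and $\lambda\le c$. With probability at least $1-\delta-C/n$, the polynomial-time estimator satisfies*

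$$\mathcal L(\hat\beta^{(1)})\le C\Big\{\frac s{\sqrt{n\delta}}+(\sqrt s+w)\lambda\Big\}.$$

*For $\hat\beta^{(s)}$ the term $w$ can be deleted. If $p\ge n^{1+\nu}$ for a fixed $\nu>0$, $s\le c/\lambda$, and $B$ and $n$ are large enough, then $s/\sqrt n+\sqrt s\,\lambda$ is the minimax rate on this class.*

The optimal rate is thus smaller than $s\sqrt{\log p/n}$ by a factor of order $\sqrt{\min(s,\log p)}$.

With more instruments, the gain over earlier methods is polynomial. Table 1 gives an example.

**Table 1.** Error bounds with logarithms omitted. The example has $s=n^{0.2}$, $k=n^{0.7}$ and $p=n^2$.

| Method | Bound | Example |
|---|---|---|
| Lasso | $\sqrt{sk/n}$ | $n^{-0.05}$ |
| Coordinatewise debiasing | $s/\sqrt n+sk/n$ | $n^{-0.10}$ |
| STEER, $t=1$, $w=0$ | $s/\sqrt n+s^{3/4}k/n$ | $n^{-0.15}$ |
| STEER, $t=s$, any $w$ (minimax) | $s/\sqrt n+s^{1/2}k/n$ | $n^{-0.20}$ |

## 5. Discussion

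Within the range of Theorem 2, we have determined the minimax rate for the loss of Koch et al. (2018), together with a trade-off between time and accuracy that is sharp in the low-degree sense. Our design condition is more restrictive than theirs in two respects. It bounds eigenvalues in all directions, whereas Group Stabil concerns a cone, and it requires a sub-Gaussian covariate vector. We do not determine the optimal rate under a cone condition alone, or when $k$ exceeds $p^{1/2-\nu}$.

The results concern STEER, not GLiDeR itself. STEER keeps detectable instruments in its pilot, because omitting a predictor from a logistic model changes the remaining coefficients even under independence (Gail, Wieand, and Piantadosi, 1984). Omitting instruments can also destroy double robustness (Cho and Yang, 2023). We claim no new result for the ACE. For its root-$n$ estimation when one model is sparse and correct, see Liu, Wang, and Wang (2023).

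## Appendix A. Proof of Theorem 1

We use standard facts about nets and about sub-Gaussian and sub-exponential variables, including Bernstein's inequality (Vershynin, 2018, Chapters 2 and 4).

### A.1 The pilot

**Lemma 1.** *Suppose $\lambda\le c$ and $\sum_g\min(1,|\theta^*_g|/\lambda)\le k'$, where $k'\ge1$. With probability at least $1-C/n$, the pilot has at most $Ck'$ nonzero entries and*

$$\|\tilde\theta-\theta^*\|_2\le C\sqrt{k'}\lambda,\qquad\|\tilde\theta-\theta^*\|_1\le Ck'\lambda .$$

*Proof.* Since $E\varphi(\theta^*)=0$, the argument of $\mathrm{ST}_{\lambda_j}$ equals

$$\theta^*+(I-K^{-1}\bar H_j)(\theta_{j-1}-\theta^*)+z_j .$$

Here $\bar H_j$ averages $H(\cdot)$ over the segment from $\theta^*$ to $\theta_{j-1}$, and $z_j$ is the sampling error of batch $j$. By (1), $\|I-K^{-1}\bar H_j\|_{\rm op}\le q$.

Given the earlier batches, each coordinate of the score has bounded sub-exponential norm, and $n_j\ge\ell$. Bernstein's inequality and a union bound give $\|z_j\|_\infty\le\lambda_j$ for all $j$, with probability at least $1-C/n$.

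For $|z|\le\lambda_j$ we have $|\mathrm{ST}_{\lambda_j}(x+z)-x|\le\min(|x|,2\lambda_j)$. Since $\lambda_j\ge\lambda$, we also have $\sum_g\min(|\theta_g^*|,2\lambda_j)^2\le4k'\lambda_j^2$. Both $\mathrm{ST}$ and $\Pi$ are nonexpansive, so

$$\|\theta_j-\theta^*\|_2\le q\|\theta_{j-1}-\theta^*\|_2+2\sqrt{k'}\lambda_j .$$

Now $\lambda_j\le C\lambda q^{-(J-j)/2}$ and $q^J\le C\lambda^2$. Hence $y=\theta_J-\theta^*$ satisfies $\|y\|_2\le C\sqrt{k'}\lambda$.

A retained coordinate has $|\theta_g^*|>\lambda/2$ or $|y_g|>\lambda/2$, so at most $Ck'$ coordinates are retained. A discarded coordinate satisfies

$$|\theta_g^*|\le\min(|\theta_g^*|,2\lambda)+2|y_g|\,1\{|\theta_g^*|>2\lambda\},$$

and at most $k'$ of these indicators are nonzero. Summing squares gives the $\ell_2$ bound, and Cauchy–Schwarz gives the $\ell_1$ bound. ∎

Apply Lemma 1 with $k'=3s$ for the outcome model and $k'=3k$ for the treatment model. Define $C_0$ so that the outcome bound reads $\|\tilde\alpha-\alpha^*\|_2\le C_0\sqrt s\lambda$. Then $\|\alpha^*_{S\setminus\hat S}\|_2\le C_0\sqrt s\lambda$, so (C3) applies to $S\setminus\hat S$.

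Write $\Delta=\tilde\theta-\theta^*$ and $\|x\|_{(t)}=\|x\|_2+\|x\|_1/\sqrt t$. Because $t\le s\le k$, in both models

$$|\hat S|\le Cs,\qquad|S\setminus\hat S|\le w,\qquad\|\Delta\|_2\le C\varepsilon,\qquad\sqrt t\,\lambda\|\Delta\|_{(t)}\le C\varepsilon^2. \tag{4}$$

From now on we condition on a first fold satisfying (4). Thus $\Delta$, $H$ and $\hat S$ are fixed.

### A.2 The recursion

Let $E_{i-1}$ denote expectation given the first $i-1$ observations of the second fold. Then $E_{i-1}\xi_i=I_G-HU_i$.

**Lemma 2.** *There is a constant $C_1$, the same for every rule indexed by $\mathcal N^2$, such that with probability at least $1-2/n$,*

$$|M_{ie}|+\Big|\sum_{j\le i}\langle T_{je},I_G-HU_j\rangle\Big|\le C_1\sqrt{nt\ell}\qquad\text{for all }i\le m\text{ and all }e .$$

*Proof.* Put $g_{ie}=\langle T_{ie},\xi_i\rangle$. For unit vectors $u,v$,

$$|u^T\xi_iv|\le1+|u^TX_i|\,|X_i^TU_iv|.$$

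Hence $u^T\xi_iv$ has conditional sub-exponential norm at most $C$. The same holds for $g_{ie}$, by the singular value decomposition of $T_{ie}$ and $\|T_{ie}\|_*\le1$. Since $\eta\le c$,

$$E_{i-1}\big(e^{\eta|g_{ie}|}-1-\eta|g_{ie}|\big)\le C\eta^2 .$$

If $W_i=\sum_j\sigma_ju_jv_j^T$, then (1) gives

$$\sum_e\sinh(\eta M_{i-1,e})E_{i-1}g_{ie}=\langle W_i,I_G-HU_i\rangle\le\sum_j\sigma_j-\kappa^{-1}\sum_j\sigma_ju_j^THu_j\le0 .$$

For real $x,y$,

$$\cosh(x+y)\le\cosh x+y\sinh x+(e^{|y|}-1-|y|)\cosh x .$$

The last three displays show that $e^{-C\eta^2i}\sum_e\cosh(\eta M_{ie})$ is a nonnegative supermartingale starting at $|\mathcal N|^2$. By the maximal inequality, it stays below $n|\mathcal N|^2$ with probability at least $1-1/n$. On that event

$$\eta|M_{ie}|\le\log(2n|\mathcal N|^2)+C\eta^2n\le Ct\ell .$$

The same argument applies to the partial sums of $g_{ie}-E_{i-1}g_{ie}$, whose drift is zero. Subtracting the two sums and dividing by $\eta$ completes the proof. ∎

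We also need the following fact for any $d\times d$ matrix $F$:

$$|x^TFy|\le2\|x\|_{(t)}\|y\|_{(t)}\max_{a,b\in\mathcal N}|b^TFa| . \tag{5}$$

Indeed, every $t\times t$ submatrix of $F$ has operator norm at most twice the maximum, by the net property. Split $x$ into blocks of $t$ entries in decreasing order of magnitude. Each block after the first has Euclidean norm at most $t^{-1/2}$ times the $\ell_1$ norm of its predecessor. The block norms therefore sum to at most $\|x\|_{(t)}$. Splitting $y$ in the same way proves (5).

**Lemma 3.** *Under Rule II, with probability at least $1-\delta-C/n$,*

$$\|(I_G-H\bar U)^T\Delta\|_2\le C\Big(1+\frac r{t\ell}\Big)^{1/4}\sqrt t\,\lambda\|\Delta\|_{(t)}+C\sqrt{\frac r{n\delta}}\,\|\Delta\|_2 .$$

*Proof.* Define

$$\Gamma_i=\sum_{j\le i}(\xi_jR_{j-1}^T+R_{j-1}\xi_j^T)=R_iR_i^T-\sum_{j\le i}\xi_j\xi_j^T . \tag{6}$$

With probability at least $1-C/n$, the conclusion of Lemma 2 holds together with

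$$\max_i\|U_i^TX_i\|_2^2\le C(r+\ell),\qquad\max_{b\in\mathcal N}\sum_i(b^TX_i)^2\le Cn .$$

The first bound follows from a $1/2$-net of the sphere in $\mathbb R^r$ and conditional sub-Gaussianity. The second follows from Bernstein's inequality and $t\ell\le n$. On this event,

$$\sum_i\|\xi_i^Tb\|_2^2\le C_3n(r+\ell)\qquad\text{for all }b\in\mathcal N,$$

where $C_3$ does not depend on $C_2$. Choose $C_2\ge\max(4C_1,\sqrt{2C_3})$.

We claim that $\varrho_i=\varrho$ for every $i$. This holds for $i=1$. If it holds up to $i$, then $a^T\Gamma_ib=2\varrho M_{i,(a,b)}$ for all $a,b\in\mathcal N$. By (6),

$$\|R_i^Tb\|_2^2\le2\varrho C_1\sqrt{nt\ell}+C_3n(r+\ell)\le\varrho^2,$$

so it holds for $i+1$. This proves the claim, and consequently

$$\max_{a,b\in\mathcal N}|a^T\Gamma_mb|\le2C_1\varrho\sqrt{nt\ell}\le Cnt\ell\Big(1+\frac r{t\ell}\Big)^{1/2}.$$

Applying (5) and (6) gives

$$\|R_m^T\Delta\|_2^2\le Cnt\ell\Big(1+\frac r{t\ell}\Big)^{1/2}\|\Delta\|_{(t)}^2+\sum_i\|\xi_i^T\Delta\|_2^2 . \tag{7}$$

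Moreover,

$$m(I_G-H\bar U)^T\Delta=R_m^T\Delta-\sum_i(\xi_i-E_{i-1}\xi_i)^T\Delta . \tag{8}$$

Each of the $r$ coordinates of $\xi_i^T\Delta$ has conditional second moment at most $C\|\Delta\|_2^2$. Hence the last sum in (7) has expectation at most $Cnr\|\Delta\|_2^2$, and so does the squared norm of the martingale in (8). Apply Markov's inequality to both and divide (8) by $m$. ∎

### A.3 Completion of the proof

For either rule, (3) gives

$$\hat\theta_G-\theta_G^*=(I_G-H\bar U)^T\Delta+\bar U^T\omega+\bar U^T\{\bar\varphi(\tilde\theta)-E\varphi(\tilde\theta)\}, \tag{9}$$

where $\omega=E\varphi(\tilde\theta)+H\Delta$. We bound the $\ell_1$ norm of each term over the reported coordinates in $S$.

*Third term.* Given the first two folds, each coordinate has mean zero and variance at most $C/n$. The $\ell_1$ norm therefore has second moment at most $Cs^2/n$. It is at most $Cs/\sqrt{n\delta}$ with probability at least $1-\delta$.

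*Second term.* Since $E\varphi(\theta^*)=0$ and $|\mu''|\le1$, every unit vector $u$ satisfies

$$|u^T\omega|\le E\{|u^TX|(X^T\Delta)^2\}\le C\varepsilon^2.$$

This term contributes at most $C\sqrt s\,\varepsilon^2$, which is at most $C\Psi_t$ because $\varepsilon\le1$.

*First term on $S\cap\hat S$.* By Lemma 3, (4) and Cauchy–Schwarz, the contribution is at most

$$C\sqrt s\,\varepsilon^2\{1+s/(t\ell)\}^{1/4}+Cs/\sqrt{n\delta}.$$

It is also at most $C\sqrt s\,\varepsilon$, since $\|I_G-H\bar U\|_{\rm op}\le1+K/\kappa$.

*First term on $S\setminus\hat S$.* Under Rule I, Lemma 2 gives $|b^T(I-H\bar U)a|\le C\sqrt t\,\lambda$ for all $a,b\in\mathcal N$. The contribution equals $\Delta^T(I-H\bar U)y$ for a sign vector $y$ with at most $w$ nonzero entries. Since $\|y\|_{(t)}\le\sqrt w+w/\sqrt t$, (4) and (5) bound it by

$$C\sqrt w\,\varepsilon^2(1+w/t)^{1/2}.$$

The operator norm bound shows that it is also at most $C\sqrt w\,\varepsilon$.

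Add these bounds over the two models, use $\|\hat\beta_g-\beta_g^*\|_2\le|\hat\alpha_g-\alpha_g^*|+|\hat\gamma_g-\gamma_g^*|$, and replace $\delta$ by $\delta/4$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

Coupling a hidden sparse signal to a perturbed covariance follows Ren et al. (2015) and Cai and Guo (2017). We also randomize the direction of the coupling, as in sparse canonical correlation (Gao, Ma, and Zhou, 2017). The expansion by number of observations is that of Brennan et al. (2021).

### B.1 Construction

Let $p'=\lfloor p/2\rfloor$. Let $a$ be a unit vector supported in $\{1,\dots,p'\}$. Let $b$ equal $k^{-1/2}$ on a uniformly random $k$-subset of $\{p'+1,\dots,2p'\}$ and zero elsewhere.

Under $Q$, $\mathbf V\sim N(0,I)$ and $A$ is an independent fair coin. For $\rho,\tau\in(0,1/2]$, define $P_{a,b}$ by

$$\mathbf V\sim N\{0,I+\tau(ab^T+ba^T)\},\qquad P(A=1\mid\mathbf V)=\operatorname{expit}(\gamma^T\mathbf V),\qquad\gamma=\frac{\rho(b-\tau a)}{\sqrt{1-\tau^2}} .$$

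Extend either law by $Y=\alpha^T\mathbf V+N(0,1)$, with independent noise. We use two priors for $a$, each independent of $b$.

- **Strong prior.** The first $s$ entries of $a$ are independent fair signs times $s^{-1/2}$. The vector $\alpha$ equals $s^{-1/2}$ on these coordinates and zero elsewhere.
- **Weak prior** (for $w\ge1$). The vector $a$ equals $w^{-1/2}$ on a uniformly random $w$-subset $T$ of $\{1,\dots,p'\}$ that contains 1. We take $\alpha=\epsilon_0a$ with $0<\epsilon_0\le1$.

These laws belong to $\mathcal P(s,k,w)$. For the eigenvalue bound in (C1), note that $E(u^T\mathbf V+u_0+u_1A)^2$ is at least $u_1^2E\operatorname{Var}(A\mid\mathbf V)$. It is also at least $(\|u\|_2^2+u_0^2)/4-u_1^2$. A convex combination of the two gives an absolute lower bound on the eigenvalues. The rest of (C1) and (C2) is immediate. Condition (C3) holds for the weak prior because $|S|=w$. It holds for the strong prior because either $w=s$ or $s^{-1/2}>C_0\sqrt s\lambda$.

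Put $\mathbb Q=Q^n$ and $\mathbb P=E_{a,b}P_{a,b}^n$. Let $L=dP_{a,b}/dQ$, and let $L'$ correspond to an independent copy $(a',b')$.

**Lemma 4.** *With $u=a^Ta'$ and $v=b^Tb'$,*

$$|E_QLL'-1|\le Cv(\tau^2|u|+\rho^2).$$

*Proof.* Put $x=a^T\mathbf V$, $y=b^T\mathbf V$ and $\zeta=(y-\tau x)/\sqrt{1-\tau^2}$. Then

$$L=f_0(x,y)+(2A-1)f_1(x,y),\qquad f_1=f_0\tanh(\rho\zeta/2),$$

where $f_0$ is the density ratio of the standard bivariate normal law with correlation $\tau$ to the independent one. The cross terms in $E_QLL'$ vanish because $A$ is an independent fair coin.

Let $h_j$ be the orthonormal Hermite polynomials. Under $Q$ the two coordinate blocks are independent, so $f=\sum c_{ij}h_i(x)h_j(y)$ satisfies $E_Qff'=\sum c_{ij}^2u^iv^j$. Mehler's formula $f_0=\sum_j\tau^jh_j(x)h_j(y)$ therefore gives

$$E_Qf_0f_0'=(1-\tau^2uv)^{-1}.$$

Under $P_{a,b}$, $\zeta$ is standard normal given $x$. Thus $E_Q(f_1\mid x)=0$, and the coefficients $c_{i0}$ of $f_1$ vanish. It follows that

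$$|E_Qf_1f_1'|\le vE_Qf_1^2\le v\rho^2E_Q(f_0^2\zeta^2)/4\le Cv\rho^2 .$$

The last expectation is bounded because its Gaussian kernel has precision eigenvalues $2/(1\pm\tau)-1\ge1/3$. ∎

**Lemma 5.** *Let $D\le n$ be a positive integer, and suppose $(E|u|^D)^{1/D}\le h$. Take $\rho^2=c_1\varepsilon^2$ and $\tau^2=\min(1/4,\rho^2/h)$, with $c_1=c_1(\nu)\le1/4$ small enough. Then*

$$|E_{\mathbb P}f-E_{\mathbb Q}f|\le Cp^{-\nu/2}\operatorname{sd}_{\mathbb Q}(f)$$

*whenever $f$ is a sum of $\mathbb Q$-square-integrable functions, each depending on at most $D$ observations.*

*Proof.* Let $L_i$ be $L$ evaluated at observation $i$. Expand

$$\frac{d\mathbb P}{d\mathbb Q}=\sum_{F\subset\{1,\dots,n\}}E_{a,b}\prod_{i\in F}(L_i-1).$$

The summands are orthogonal in $L^2(\mathbb Q)$, and those with $|F|>D$ are orthogonal to $f$. By Cauchy–Schwarz,

$$|E_{\mathbb P}f-E_{\mathbb Q}f|^2\le\operatorname{Var}_{\mathbb Q}(f)\sum_{j=1}^D\binom njE(E_QLL'-1)^j .$$

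The overlap $N=kv$ is hypergeometric and independent of $u$. For $j\le D$, the $L^j$ norm of $\tau^2|u|+\rho^2$ is at most $2\rho^2$. By Lemma 4, for $c_1$ small enough the sum is at most

$$\sum_{j\ge1}\frac{(2Cc_1\ell)^jEN^j}{j!}\le Ee^{\nu\ell N}-1.$$

A hypergeometric moment generating function is bounded by the corresponding binomial one (Hoeffding, 1963, Theorem 4). Since $\ell=\log p$ and $k\le p^{1/2-\nu}$,

$$Ee^{\nu\ell N}\le\exp(k^2p^\nu/p')\le\exp(3p^{-\nu}). \tag{10}$$

This proves the lemma. ∎

### B.2 From estimation to testing

With $\rho$ and $\tau$ as in Lemma 5, the number $\vartheta=\|\gamma_S\|_1$ is the same for all alternatives under a given prior, and

$$\vartheta\ge\rho\tau\|a\|_1\ge c\|a\|_1\min(\varepsilon,\ \varepsilon^2h^{-1/2}). \tag{11}$$

Under the null, $\gamma=0$. Suppose an estimator has $P(\mathcal L>\vartheta/20)\le1/10$ throughout the class. We construct a test with both error probabilities at most $1/5$.

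For the strong prior, simulate $Y$ from its known conditional law. Reject when $\sum_{g\le s}|\hat\gamma_g|>\vartheta/2$. Both errors are at most $1/10$.

For the weak prior, relabel the first $p'$ covariates by a uniformly random permutation $\pi$, and simulate $Y$ as pure noise. Reject when $|\hat\gamma_{\pi(1)}|>\vartheta/(2w)$.

To analyze this test, first suppose that $Y$ is generated with $\epsilon_0>0$, with $T$ drawn under the null as well. Given $\pi(T)$ and $b$, the relabeled data follow a law in the class with $S=\pi(T)$. Given also these data, $\pi(1)$ is uniform on $S$. When $\mathcal L\le\vartheta/20$, at most $w/10$ coordinates in $S$ have error at least $\vartheta/(2w)$. Each error probability is therefore at most $1/10+1/10$. As $\epsilon_0\to0$, the laws converge in total variation to those with pure noise $Y$, so the same bound holds for the test itself.

### B.3 Proof of Theorem 2

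*Part (b).* Take $D=\lceil t\ell\rceil$. Each monomial of degree at most $D$ involves at most $D$ observations, so Lemma 5 covers the stated polynomials.

For the strong prior, $u$ is an average of $s$ independent signs. Khintchine's inequality allows $h=\min(1,\sqrt{D/s})$. By (11), $\vartheta$ is at least a constant times the first term of $\Psi_t$.

For the weak prior, $u=(1+N_0)/w$, where $N_0$ is the overlap of two random $(w-1)$-subsets of $p'-1$ points. As in (10), $Ee^{\nu\ell N_0}\le2$ for large $p$. Hence

$$(EN_0^D)^{1/D}\le(2\,D!)^{1/D}/(\nu\ell)\le Ct,$$

and we may take $h=\min(1,Ct/w)$. By (11), $\vartheta$ is at least a constant times the second term of $\Psi_t$.

Choose the prior that corresponds to the larger term and apply Section B.2.

*Part (a).* Use the strong prior with $D=n$ and $h=1$. Lemma 5 now applies to every bounded function of the data, so for large $p$ no test has both errors at most $1/5$. By Section B.2 and (11), every estimator has $\mathcal L>c\sqrt s\,\varepsilon^2$ with probability above $1/10$ under some law in the class.

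For the term $s/\sqrt n$, let $\mathbf V\sim N(0,I)$ and take $\alpha$ as in the strong prior. Let the first $s$ entries of $\gamma$ be independent fair signs times $n^{-1/2}$, with all other entries zero. These laws also belong to the class.

Two Bernoulli laws whose logits differ by $x$ have Kullback–Leibler divergence at most $x^2/8$. Flipping one sign thus changes the law of the sample by divergence at most $1/2$, and by total variation at most $1/2$ by Pinsker's inequality. The expected number of sign errors of any estimator is consequently at least $s/4$. This number never exceeds $s$, so it is at least $s/8$ with probability at least $1/7$. Each sign error costs at least $n^{-1/2}$.

Taking the larger of the two lower bounds proves (a). ∎

### B.4 Proof of Corollary 1

Condition (C2) holds with $k=\lceil B/\lambda\rceil\ge s$, and then $\varepsilon^2\le C\lambda$. The upper bounds follow from Theorem 1 and

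$$s^{3/4}\ell^{-1/4}\lambda=\frac{s^{3/4}\ell^{1/4}}{\sqrt n}\le\frac{s+\sqrt{s\ell}}{2\sqrt n}.$$

For the lower bound, take $k=\lceil1/\lambda\rceil$. For large $n$ we have $k\le\sqrt n\le p^{1/(2+2\nu)}$, so Theorem 2(a) applies with a different value of $\nu$. The vectors $\gamma$ in its proof have $\ell_1$ norm at most $\max(2\rho\sqrt k,\ s/\sqrt n)\le2$. They therefore lie in the class of the corollary. ∎
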